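# The exponent loss of accelerated proximal gradient descent on the smoothed duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fercoq proposed to solve convex-concave saddle point problems by accelerated proximal gradient descent on the self-centered smoothed gap. He proved the rate $O(K^{\bar c-1})$, where $\bar c\in(0,1)$ depends on the parameters of the method. We show that a loss in the exponent occurs for every choice of these parameters. On piecewise linear problems of dimension $O(K)$, the gap after $K$ iterations can exceed $1/K$ by a power of $K$, while the distance to the saddle points grows like a power of $K$. We also improve the upper bound. For the momentum sequence $t/(k+t)$ with fixed $t\ge2$, the best dimension-free rate has exponent $-1+\frac{t}{2(t-1)}\bar c+o(\bar c)$ as $\bar c\to0$. Fercoq's exponent is therefore sharp to first order when $t=2$.

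## 1 Introduction

Nesterov's smoothing technique [Nes05] solves structured nonsmooth problems at the rate $O(1/K)$. Tran-Dinh, Fercoq and Cevher [TDFC18] obtained this rate with a decreasing smoothing parameter and a fixed smoothing center. Fercoq [Fer25] then proposed to minimize the self-centered smoothed gap of [Fer23], in which the center is the current point. This function vanishes exactly at saddle points, but it is only weakly convex. For his accelerated method, Theorem 2 of [Fer25] gives the rate $O(K^{\bar c-1})$. To our knowledge, this is the best bound known for the method.

The factor $K^{\bar c}$ arises because the proof allows the worst effect of weak convexity at every iteration. It is not clear that a single convex-concave problem can sustain such an effect, so one could hope to remove the factor by a finer analysis.

In this work, we show that it can be reduced but not removed. Let $\mu-1$ be the best exponent in a dimension-free rate for the method, with momentum parameter $t\ge2$. Define $\lambda_-\in(0,1)$ and $\lambda_+>0$ by

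$$
\bar c=\frac{\lambda_-(t+\lambda_-)(t+2\lambda_-)}{t(1-\lambda_-)}=\frac{4\lambda_+(t+\lambda_+)^2(t-1+\lambda_+)}{t^3}. \tag{1}
$$

We prove that

$$
0<2\lambda_-\le\mu\le2\lambda_+<\bar c\quad\text{for all }\bar c>0,\qquad\quad \lim_{\bar c\to0}\frac{\mu}{\bar c}=\frac{t}{2(t-1)}. \tag{2}
$$

Our examples have dimension $O(K)$ for the horizon $K$, and one problem in a Hilbert space works for all horizons. On these examples the iterates move away from the whole set of saddle points. When $\bar c<1$, the lower bounds also hold for the classical duality gap restricted to a ball, for which the averaged Primal-Dual Hybrid Gradient method has rate $O(1/K)$ [CP11].

**Other related works.** For variational inequalities, the self-centered gap is Fukushima's regularized gap function [Fuk92]. Oracle lower bounds for bilinear saddle point problems are of order $1/K$ [OX21], so they do not detect the loss studied here. For convex objectives, the iterates of Nesterov's method converge [JR25, BFN25].

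We prescribe a trajectory and then fit a convex function to it, as is usual in performance estimation [THG17]. We handle the first iterations by shrinking the trajectory and adding a scalar coordinate. Pokutta and Stellato [PS26] use this device for Nesterov's method on strongly convex functions. Our upper bound refines the arguments of [Tse08, TDFC18, Fer25].

## 2 Problem

We consider

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\langle Ax,y\rangle-g^*(y),
$$

where $f$ and $g$ are proper, lower semicontinuous and convex, and we normalize $\|A\|=1$. The spaces are Euclidean unless stated otherwise. Write $z=(x,y)$, $F(z)=f(x)+g^*(y)$ and $Mz=(-A^\top y,Ax)$. The set of saddle points $\mathcal Z_*=\{z: Mz\in\partial F(z)\}$ is assumed nonempty. The self-centered smoothed gap is

$$
G_\beta(z)=\max_w\ F(z)-F(w)+\langle Mz,w\rangle-\frac\beta2\|w-z\|^2 ,
$$

with maximizer $w_\beta(z)=\operatorname{prox}_{F/\beta}(z+Mz/\beta)$.

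Given $b\ge t\ge2$ and $\beta_0>0$, let

$$
\theta_k=\frac t{k+t},\quad \beta_k=\frac{\beta_0b}{k+b},\quad \gamma_k=\frac{\beta_k}{1+2\beta_k^2},\quad \alpha_k=\frac{\gamma_k}{\theta_k},\quad \bar c=\frac{\beta_0^2b^2}{t}.
$$

**Algorithm 1** (Algorithm 2 in [Fer25]). Start from $v_0=z_0$ and, for $k\ge0$, set

$$
\begin{aligned}
\hat z_k&=(1-\theta_k)z_k+\theta_kv_k,\qquad w_k=w_{\beta_k}(\hat z_k),\\
v_{k+1}&=\operatorname{prox}_{\alpha_kF}\big(v_k+\alpha_k(Mw_k+\beta_k(\hat z_k-w_k))\big),\\
z_{k+1}&=(1-\theta_k)z_k+\theta_kv_{k+1}.
\end{aligned}
$$

These are the parameters of [Fer25, Theorem 2], without the requirement $\bar c<1$. The case of distinct primal and dual smoothing parameters reduces to this one by scaling $x$ and $y$ by reciprocal factors.

We define $\mu$ as the infimum of the numbers $\mu'$ such that

$$
G_{\beta_K}(z_K)\le CK^{\mu'-1}\operatorname{dist}(z_0,\mathcal Z_*)^2
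$$

for all problems, all $z_0$ and all $K\ge1$, with $C$ depending only on $t,b,\beta_0,\mu'$.

We say that an exponent $\lambda>0$ is **attained** if there are $c_0>0$ and $K_0$ with the following two properties.

1. For every $K\ge K_0$, there is a problem with $\dim\mathcal X=\dim\mathcal Y\le2K+5$, in which $f=g^*$ is a maximum of finitely many affine functions, $0\in\mathcal Z_*$ and $\|z_0\|=1$, such that for $K_0\le k\le K$,
$$
G_{\beta_k}(z_k)\ge c_0k^{2\lambda-1},\qquad \operatorname{dist}(z_k,\mathcal Z_*)\ge c_0k^{\lambda}, \tag{3}
$$
and, if $\lambda<1/2$,
$$
\sup_{\|w\|\le1}\ F(z_k)-F(w)+\langle Mz_k,w\rangle\ge c_0k^{2\lambda-1}. \tag{4}
$$
2. The same inequalities hold for all $k\ge K_0$ on one problem in a Hilbert space, with $f=g^*$ Lipschitz, $0\in\mathcal Z_*$ and $\|z_0\|=1$.

If $\lambda$ is attained, then $\mu\ge2\lambda$.

## 3 Basic properties

**Proposition 1** (Prop. 2 in [Fer25]). *The function $h_\beta(z)=\max_w\langle Mz,w\rangle-F(w)-\frac\beta2\|w-z\|^2$ has gradient $-Mw_\beta(z)+\beta(w_\beta(z)-z)$, which is $(\beta^{-1}+2\beta)$-Lipschitz.*

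**Lemma 1.** *For $z\in\operatorname{dom}F$ and all $w$,*

$$
F(z)-F(w)+\langle Mz,w\rangle-\tfrac\beta2\|w-z\|^2\le G_\beta(z)-\tfrac\beta2\|w-w_\beta(z)\|^2 .
$$

*In particular, $G_\beta(z)\ge\frac\beta2\|z-w_\beta(z)\|^2$. Moreover, $\beta G_\beta(z)\le\beta'G_{\beta'}(z)$ when $\beta\le\beta'$.*

*Proof.* The first inequality is strong concavity in $w$, and the second is the case $w=z$. For the third, test the maximum defining $G_{\beta'}(z)$ at $z+\frac{\beta}{\beta'}(w_\beta(z)-z)$ and use the convexity of $F$. ∎

The next standard fact follows directly from the definitions.

**Lemma 2.** *Suppose that points $x_k$, slopes $n_k$ and values $F_k$ satisfy $F_j\ge F_k+\langle n_k,x_j-x_k\rangle$ for all $j,k$. Then $\Phi=\sup_k\,(F_k+\langle n_k,\cdot-x_k\rangle)$ satisfies $\Phi(x_k)=F_k$ and $n_k\in\partial\Phi(x_k)$.*

Finally, the two proximal steps of Algorithm 1 are equivalent to

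$$
\begin{aligned}
M\hat z_k+\beta_k(\hat z_k-w_k)&\in\partial F(w_k),\\
Mw_k+\beta_k(\hat z_k-w_k)-\alpha_k^{-1}(v_{k+1}-v_k)&\in\partial F(v_{k+1}).
\end{aligned} \tag{5}
$$

## 4 Upper bound

**Theorem 1.** *For every $\bar c>0$ there is $C=C(t,b,\beta_0)$ such that, for all $z_*\in\mathcal Z_*$ and $K\ge1$,*

$$
G_{\beta_K}(z_K)\le CK^{2\lambda_+-1}\|z_0-z_*\|^2,\qquad \|z_K-z_*\|\le CK^{\lambda_+}\|z_0-z_*\| .
$$

*Proof.* Write $\lambda=\lambda_+$. After replacing $F$ by $F(z_*+\cdot)-F(z_*)-\langle Mz_*,\cdot\rangle$, we may assume that $z_*=0$ and $F\ge0=F(0)$. The linearization of $h_{\beta_k}$ at $\hat z_k$ is

$$
l_k(z)=\langle Mz,w_k\rangle-F(w_k)-\tfrac{\beta_k}2\|z-w_k\|^2+\tfrac{\beta_k}2\|z-\hat z_k\|^2 .
$$

Proposition 1, the convexity of $F$ and the three-point inequality of the proximal step give

$$
G_{\beta_k}(z_{k+1})\le(1-\theta_k)(F+l_k)(z_k)+\theta_kl_k(0)+\frac{\theta_k^2}{2\gamma_k}\big(\|v_k\|^2-\|v_{k+1}\|^2\big), \tag{6}
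$$

where the first term is absent for $k=0$. Put $a_k=\theta_k^2/(2\gamma_k\beta_k)$ and, for $k\ge1$,

$$
H_k=G_{\beta_{k-1}}(z_k)/\beta_{k-1},\qquad U_k=H_k+\|z_k\|^2+\|v_k\|^2 .
$$

The case $k=0$ of (6) gives $U_1=O(\|z_0\|^2)$.

For $k\ge1$, let $\varepsilon=\varepsilon_k=1/(k+b-1)$, so that $\beta_{k-1}=(1+\varepsilon)\beta_k$ and $\theta_k=t\varepsilon+O(\varepsilon^2)$. Let $p=z_k-w_{\beta_{k-1}}(z_k)$ and $e=w_k-w_{\beta_{k-1}}(z_k)$. By Lemma 1 and $F\ge0$, we have $\|p\|^2\le2H_k$ and

$$
\begin{aligned}
(F+l_k)(z_k)/\beta_k&\le(1+\varepsilon)H_k+\tfrac\varepsilon2\|p\|^2-\varepsilon\langle p,e\rangle-\tfrac12\|e\|^2+\tfrac12\|z_k-\hat z_k\|^2,\\
l_k(0)/\beta_k&\le\tfrac12\|\hat z_k\|^2-\tfrac12\|z_k-p\|^2-\langle z_k-p,e\rangle .
\end{aligned}
$$

We insert these bounds in (6). Since $1-\theta_k\ge1/(1+t)$, maximizing over $e$ bounds the terms containing $e$ by $O(\varepsilon^2U_k)$. Also $\|\hat z_k-z_k\|^2=O(\varepsilon^2U_k)$. Hence

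$$
H_{k+1}+a_k\|v_{k+1}\|^2\le H_k+a_k\|v_k\|^2+\varepsilon\Big[t\langle p,z_k\rangle-(t-1)\big(H_k+\tfrac12\|p\|^2\big)\Big]+O(\varepsilon^2U_k). \tag{7}
$$

Set $q=\frac{t^2}{4(t-1+\lambda)(t+\lambda)}$. Since $\|p\|^2\le2H_k$, the bracket is at most

$$
2\lambda H_k+t\langle p,z_k\rangle-(t-1+\lambda)\|p\|^2\le2\lambda H_k+q(t+\lambda)\|z_k\|^2 .
$$

By (7), $\|v_{k+1}\|^2=O(U_k)$. Expanding $\|z_{k+1}\|^2$ and applying Young's inequality then gives

$$
\|z_{k+1}\|^2\le\|z_k\|^2+\varepsilon\Big[(\lambda-t)\|z_k\|^2+\frac{t^2}{t+\lambda}\|v_{k+1}\|^2\Big]+O(\varepsilon^2U_k). \tag{8}
$$

The sequence $a_k$ is a rational function of $k$ with limit $a_\infty=t/(2\bar c)$, and (1) says that $qt^2/(t+\lambda)=2\lambda a_\infty$. With $\tilde a_k=a_k/(1+2\lambda\varepsilon_k)$, we have $a_k-2\lambda a_\infty\varepsilon_k=\tilde a_{k+1}+O(\varepsilon_k^2)$. Define

$$
\mathcal L_k=H_k+q\|z_k\|^2+\tilde a_k\|v_k\|^2 ,
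$$

which is comparable to $U_k$. Adding $q$ times (8) to (7) yields

$$
\mathcal L_{k+1}\le\big(1+2\lambda\varepsilon_k+O(\varepsilon_k^2)\big)\mathcal L_k .
$$

Thus $\mathcal L_K=O(K^{2\lambda}\|z_0\|^2)$. We conclude with $G_{\beta_K}(z_K)\le\beta_{K-1}^2H_K/\beta_K$, which follows from Lemma 1. ∎

## 5 Self-similar trajectories

In our examples, $A$ is skew-symmetric with a continuum of frequencies. Each frequency follows the same curve, parametrized by the logarithm of its ratio to $\beta_k$. This section gives conditions on the curve under which it produces an exact run of Algorithm 1.

Fix $\lambda\in(0,1)\setminus\{1/2\}$ and let $\nu=1-2\lambda$. We view $\mathbb C^2$ as a real space with $x\cdot y=\operatorname{Re}\sum_j\bar x_jy_j$. For functions on $\mathbb R$, write

$$
\mathcal TX=X+X'/t,\qquad [X,Y](\tau)=\int_{\mathbb R}X(r)\cdot Y(r+\tau)\,e^{-2\lambda r}\,dr .
$$

We will often use the bounds

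$$
\|[X,Y]\|_\infty\le\min\big(\|e^{-2\lambda r}X\|_1\|Y\|_\infty,\ \|e^{-2\lambda r}X\|_\infty\|Y\|_1\big). \tag{9}
$$

A **profile** is a smooth map $Z:\mathbb R\to\mathbb C^2$ which, together with all its derivatives, is $O(e^{\lambda'r})$ at $-\infty$ for some $\lambda'>2\lambda$ and decays faster than every exponential at $+\infty$. With $u(r)=e^r$, we associate to it

$$
V=\mathcal TZ,\qquad W=\frac{Z-V'/\bar c}{1-iu},\qquad N=(1+iu)Z-W, \tag{10}
$$

and

$$
\psi=[N,W],\qquad \chi=[N,V],\qquad \kappa=-\psi'(0)/\nu,\qquad \delta=\psi(0)-\kappa .
$$

Replacing $Z$ by $\Lambda^\lambda Z(\cdot-\ln\Lambda)$ has the same effect on $\psi$ and $\chi$ as taking $u(r)=\Lambda e^r$ in (10). We may therefore use any $\Lambda>0$ to check the following conditions.

**Proposition 2.** *The exponent $\lambda$ is attained if some profile satisfies, for some $\tau_0>0$:*

- *(A1) $\kappa>0$;*
- *(A2) $\psi''+\nu\psi'<0$ on $[-\tau_0,\tau_0]$;*
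- *(A3) $\sup_{|\tau|\ge\tau_0}\psi(\tau)<\delta$ and $\sup_{\tau\in\mathbb R}\chi(\tau)<\delta$.*

*Proof.* Since $\chi$ vanishes at infinity, $\delta>0$. Write $s_k=-\ln\beta_k$ and $E_k=\beta_k^\nu$, which is of order $k^{2\lambda-1}$.

**Step 1: the trajectory.** Let $\mathcal H=L^2((-\infty,0),e^{-2\lambda\xi}d\xi;\mathbb C^2)$. Let $S$ be multiplication by $ie^\xi$, which is skew-symmetric with norm 1. Define $z_k(\xi)=Z(\xi+s_k)$, $v_0=z_0$ and

$$
\begin{aligned}
v_{k+1}&=z_k+(z_{k+1}-z_k)/\theta_k, & \hat z_k&=(1-\theta_k)z_k+\theta_kv_k,\\
w_k&=(\beta_k-S)^{-1}\big(\beta_k\hat z_k-\alpha_k^{-1}(v_{k+1}-v_k)\big), & n_k&=S\hat z_k+\beta_k(\hat z_k-w_k).
\end{aligned} \tag{11}
$$

With $S$ in place of $M$, the left sides of (5) are $n_k$ and $0$. We thus look for a convex function with slope $n_k$ at $w_k$ and slope $0$ at $v_k$.

Say that a sequence $(x_k)$ in $\mathcal H$ has *shape* $X$ if $x_k(\xi)=\tilde X(\xi+s_k,1/k)$ for large $k$, where $\tilde X$ is smooth on some $\mathbb R\times[0,\varepsilon_0]$, $\tilde X(\cdot,0)=X$, and $\tilde X$ and its partial derivatives have the decay of a profile, uniformly in the second variable.

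By Taylor's formula with integral remainder, if $(x_k)$ has shape $X$, then $x_{k\pm1}$ has shape $X$ and $k(x_{k+1}-x_k)$ has shape $X'$. The operator $S/\beta_k$ multiplies shapes by $ie^r$. Moreover, $k\theta_k$ and $k\alpha_k\beta_k$ are smooth functions of $1/k$, with limits $t$ and $\bar c$. It follows that the sequences

$$
z_k,\quad v_k,\quad w_k,\quad n_k/\beta_k,\quad k(w_{k+1}-w_k),\quad k(n_{k+1}-n_k)/\beta_k
$$

have shapes $Z$, $V$, $W$, $N$, $W'$ and $N'-N$, respectively.

If $(x_k)$ and $(y_k)$ have shapes $X$ and $Y$, a change of variables and (9) give, with $\tau=s_j-s_k$,

$$
\beta_k\langle x_k,y_j\rangle=E_k\int_{-\infty}^{s_k}\tilde X(r,\tfrac1k)\cdot\tilde Y(r+\tau,\tfrac1j)e^{-2\lambda r}dr=E_k\big([X,Y](\tau)+o(1)\big), \tag{12}
$$

uniformly as $\min(j,k)\to\infty$.

**Step 2: convexity at large indices.** Choose numbers $F_k$ with

$$
F_{k+1}-F_k=\langle n_k,w_{k+1}-w_k\rangle=(\kappa+o(1))(E_{k+1}-E_k),
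$$

where the second equality follows from (12). If $\nu>0$, choose the additive constant so that $F_k\to0$. For either sign of $\nu$, summation gives $F_k=(\kappa+o(1))E_k$, which is positive for large $k$ by (A1).

Assign the value $F_j$ to $w_j$, and the value $0$ to each $v_j$ and to the origin. For each of these labeled points $x$, let

$$
D(k,x)=\operatorname{value}(x)-F_k-\langle n_k,x-w_k\rangle .
$$

By (12),

$$
\begin{aligned}
D(k,0)&=E_k(\delta+o(1)),\\
D(k,v_j)&=E_k(\delta-\chi(\tau)+o(1)),\\
D(k,w_j)&=F_j+E_k(\delta-\psi(\tau)+o(1)).
\end{aligned}
$$

By (A3), these are nonnegative for large indices, except possibly the last one when $|\tau|<\tau_0$. In that case we use

$$
D(k,w_j)=\begin{cases}\sum_{m=k}^{j-1}\langle n_m-n_k,w_{m+1}-w_m\rangle&\text{if } j\ge k,\\[2pt] \sum_{m=j}^{k-1}\langle n_k-n_m,w_{m+1}-w_m\rangle&\text{if } j<k.\end{cases}
$$

Both expressions are sums of terms $\langle n_{l+1}-n_l,w_{m+1}-w_m\rangle$ with $|s_m-s_l|\le\tau_0$. Integration by parts gives $[N'-N,W']=-\psi''-\nu\psi'$. By (12) and (A2), all these terms are positive for large indices.

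Hence there is $k_0$ such that $F_k>0$ and $D(k,x)\ge0$ whenever all the indices involved are at least $k_0$. Reset $F_k=0$ for $k<k_0$.

The remaining numbers $D(k,x)$ have a common lower bound. For fixed $k$, this holds because the values are nonnegative, $n_k$ is integrable against $e^{-2\lambda\xi}$, and the functions $v_j,w_j$ are uniformly bounded. For fixed $x$, it holds because $D(k,0)\ge0$ for large $k$ and $\|n_k\|^2=O(\beta_kE_k)$ is bounded.

**Step 3: the first iterations.** Run the recursion of Algorithm 1 on $\mathbb R$, with $M=0$, $F(x)=\sigma x^2/2$ and starting point 1. This gives

$$
w^\circ_k=\frac{\beta_k\hat z_k^\circ}{\beta_k+\sigma},\qquad v^\circ_{k+1}=\frac{v^\circ_k+\alpha_k\sigma w^\circ_k}{1+\alpha_k\sigma}.
$$

For $\sigma>0$, all iterates lie in $(0,1]$ and $w_k^\circ\le\beta_k/\sigma$. Since $\alpha_k$ has a positive limit, $v_k^\circ\to0$ as well.

The iterates are rational functions of $\sigma$, with $v_k^\circ=1+O(\sigma^2)$ and $w_k^\circ=1-\sigma/\beta_k+O(\sigma^2)$ as $\sigma\to0$. We can therefore fix $\sigma>0$, outside a countable set, such that the $w_k^\circ$ differ from each other and from all the $v_j^\circ$.

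To a labeled point $x$, associate the scalar $x^\circ$ with the same label, where $0^\circ=0$. Both scalar sequences are positive and tend to zero. Hence $|x^\circ-w_k^\circ|$ is bounded away from zero over the pairs of distinct labels that involve an index below $k_0$.

For $\epsilon>0$, consider the points $\mathbf x=(x^\circ,\epsilon x)$ of $\mathbb R\oplus\mathcal H$. Give $\mathbf x$ the value $\frac\sigma2(x^\circ)^2+\epsilon^2\operatorname{value}(x)$. Give it the slope $(\sigma x^\circ,\epsilon n_k)$ if $x=w_k$, and $(\sigma x^\circ,0)$ otherwise. The inequalities of Lemma 2 for the slope at $\mathbf w_k$ read

$$
\tfrac\sigma2(x^\circ-w_k^\circ)^2+\epsilon^2D(k,x)\ge0,
$$

and they all hold when $\epsilon$ is small. Those for the other slopes hold because $\operatorname{value}(x)\ge0$. Lemma 2 provides a convex function $\Phi\ge0=\Phi(0)$. It is Lipschitz because the slopes are bounded.

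**Step 4: the saddle point problem.** Take $\mathcal X=\mathcal Y=\mathbb R\oplus\mathcal H$, $f=g^*=\Phi$ and $A=0\oplus S$. Then $0\in\mathcal Z_*$ and $M(\mathbf x,\mathbf x)=(A\mathbf x,A\mathbf x)$. Put $\mathbf z_k=(z_k^\circ,\epsilon z_k)$. By (5) and induction, Algorithm 1 started at $(\mathbf z_0,\mathbf z_0)$ has iterates $(\mathbf z_k,\mathbf z_k)$.

By (12) and $\beta_k=o(E_k)$,

$$
\langle A\mathbf z_k,\mathbf w_k\rangle-\Phi(\mathbf w_k)-\beta_k\|\mathbf z_k-\mathbf w_k\|^2=\epsilon^2E_k\big(\delta-[N,Z](0)+o(1)\big). \tag{13}
$$

Since $Z(r)=\int_0^\infty te^{-ts}V(r-s)\,ds$, we have $[N,Z](0)\le\sup\chi<\delta$. Testing the maximum that defines $G_{\beta_k}$ at $(\mathbf w_k,\mathbf w_k)$ proves the first inequality of (3).

Next write $z=(\mathbf z_k,\mathbf z_k)$ and $w=(\mathbf w_k,\mathbf w_k)$. Since $F\ge0$, every saddle point $z_*$ satisfies $F(w)\ge\langle Mz_*,w\rangle$. Thus

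$$
\langle Mz,w\rangle-F(w)\le\|z-z_*\|\,\|Mw\| .
$$

By (13), the left side is at least a positive multiple of $E_k$. By (12), $\|Mw\|^2=O(\beta_kE_k)$. So $\|z-z_*\|^2$ is at least a positive multiple of $E_k/\beta_k=\beta_k^{-2\lambda}$, which completes (3).

**Step 5: the restricted gap.** Suppose that $\lambda<1/2$, so that $E_k\to0$. Before Step 2, add to $\mathcal H$ a factor $\mathbb C$ on which $S=i$ and $z_k=E_k$, and define the other sequences on it by (11).

The new components are $O(E_k)$, with increments $O(E_k/k)$. Those of $w_k$ and $n_k$ are $O(\beta_kE_k)$ and $(i+o(1))E_k$. The scalar products estimated in Steps 2 and 4, with increments normalized as in Step 1, change by $O(E_kE_j)=o(E_k)$. The slopes remain bounded and $\|Sw_k\|^2=O(\beta_kE_k)$. All the preceding conclusions therefore remain valid.

Add the point $x_\sharp=(0,i\delta/2)$, with value, slope and scalar coordinate zero. Then $D(k,x_\sharp)=E_k(\delta/2+o(1))$, so Step 3 applies to this point as it does to the origin. We obtain

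$$
\Phi(\mathbf z_k)-\Phi(\mathbf x_\sharp)+\langle A\mathbf z_k,\mathbf x_\sharp\rangle\ge\epsilon^2\delta E_k/2 .
$$

For small $\epsilon$, $\|\mathbf x_\sharp\|\le1\le\|\mathbf z_0\|$. This gives (4) after the normalization below.

**Step 6: finite dimension.** Given $K$, keep only the affine functions attached to $0$, to $\mathbf x_\sharp$ if present, and to $\mathbf v_k,\mathbf w_k$ for $k\le K$. Restrict their maximum to the span of these points, which has dimension at most $2K+3$, and replace $A$ by its orthogonal compression to this span.

Projecting (5) shows that the first $K$ iterations are unchanged. The estimates above hold with the same constants, because the scalar products are preserved and $\|Mw\|$ can only decrease. To restore $\|A\|=1$, add two coordinates that do not enter $\Phi$ and on which $A$ is a rotation by $\pi/2$. They stay equal to zero.

Finally, replacing $\Phi$ by $\rho^2\Phi(\cdot/\rho)$ and multiplying the starting point by $\rho$ multiplies the iterates by $\rho$ and the gaps by $\rho^2$. This normalizes the starting point in both the finite-dimensional and the Hilbert space problems. ∎

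## 6 Lower bound for all parameters

We use a Gaussian profile with a small second component, whose role is to enforce the condition on $\chi$. The next lemma constructs this component. For real $p,q\in C_c^\infty(\mathbb R)$, let

$$
\Omega_{p,q}(\tau)=\int_{\mathbb R} e^{\nu r}\big(p(r)q(r+\tau)-q(r)p(r+\tau)\big)\,dr .
$$

**Lemma 3.** *Let $R(\tau)=e^{\lambda\tau-\omega\tau^2/2}$ with $\omega\ge\lambda(1-\lambda)$. For every $\eta>0$, there are $p,q$ such that $\mathcal T(R+\Omega_{p,q})\le1+\eta$ on $\mathbb R$.*

*Proof.* Set $\Delta=0$ on $(-\infty,0]$ and, for $\tau\ge0$,

$$
\Delta(\tau)=1+e^{-\nu\tau}-(1+e^{-\tau})R(\tau)=(1+e^{-\nu\tau})(1-Q(\tau)),\qquad Q(\tau)=\frac{e^{-\omega\tau^2/2}\cosh(\tau/2)}{\cosh(\nu\tau/2)} .
$$

For $x,\tau\ge0$, the derivative of $x\tanh(x\tau)$ in $x$ is at most $2x\tau$. Hence

$$
(\ln Q)'(\tau)\le\big(-\omega+(1-\nu^2)/4\big)\tau=\big(\lambda(1-\lambda)-\omega\big)\tau\le0 .
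$$

Thus $1-Q$ is nonnegative and nondecreasing on $[0,\infty)$.

The function $\Omega_*=1-\Delta-R$ is $C^1$. Since $e^{-\nu\tau}R(-\tau)=e^{-\tau}R(\tau)$, it satisfies

$$
\Omega(\tau)=-e^{-\nu\tau}\Omega(-\tau). \tag{14}
$$

Let $\zeta(\tau)=\exp(T-\sqrt{T^2+\tau^2})$ with $T>0$, so that $|\zeta'|\le\zeta$. On $[0,\infty)$,

$$
e^{t\tau}\zeta\Delta=(e^\tau\zeta)\cdot\big(e^{(t-1)\tau}(1+e^{-\nu\tau})\big)\cdot(1-Q)
$$

is a product of nonnegative nondecreasing functions. Therefore $\mathcal T(\zeta\Delta)\ge0$, and

$$
\mathcal T(R+\zeta\Omega_*)\le\mathcal T\zeta+\mathcal T\big((1-\zeta)R\big).
$$

As $T\to\infty$, we have $\zeta\to1$ locally uniformly and $\zeta'\to0$ uniformly. The right side is thus at most $1+\eta/2$ for large $T$.

It remains to approximate $\zeta\Omega_*$ by some $\Omega_{p,q}$, uniformly with one derivative. Since $|\nu|<1$, the function $\zeta\Omega_*$ and its derivative vanish at infinity. An even cutoff approximates it by a compactly supported $\Omega$ that still satisfies (14). Take for $q$ a mollification of $\Omega/2$. As $p$ tends to the Dirac mass at 0, $\Omega_{p,q}$ tends to $q(\tau)-e^{-\nu\tau}q(-\tau)$, uniformly with one derivative. By (14), this limit can be made arbitrarily close to $\Omega$. ∎

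**Theorem 2.** *For all $b\ge t\ge2$ and $\bar c>0$, every $\lambda\in(0,\lambda_-)\setminus\{1/2\}$ is attained.*

*Proof.* For $\omega>0$, let $X(r)=(2\omega/\pi)^{1/4}e^{\lambda r-\omega r^2}$, so that $[X,X]=R$. Take

$$
u(r)=\Lambda e^r,\qquad Z=\big(X,\ \Lambda^{-1/2}(p+iq)\big),
$$

and let $Y=X-\mathcal TX'/\bar c$. As $\Lambda\to\infty$, we have $N/\Lambda\to(ie^rX,0)$ in $L^1(e^{-2\lambda r}dr)$, and $\Lambda W\to(ie^{-r}Y,0)$ uniformly with two derivatives. Moreover, $[iuZ,V]=\mathcal T\Omega_{p,q}$, because the first component of $Z$ is real. By (9),

$$
\chi\to\mathcal T(R+\Omega_{p,q}),\qquad \psi\to\psi_\omega:=e^{-\tau}\big(R-\mathcal TR'/\bar c\big)
$$

uniformly, and the second convergence also holds for two derivatives. Explicitly,

$$
\psi_\omega(\tau)=e^{-(1-\lambda)\tau-\omega\tau^2/2}\,(c_1+c_2\tau-c_3\tau^2),
$$

where

$$
c_1=1+\frac{\omega-\lambda(t+\lambda)}{t\bar c},\qquad c_2=\frac{(t+2\lambda)\omega}{t\bar c},\qquad c_3=\frac{\omega^2}{t\bar c}.
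$$

The derivative $\psi_\omega'(0)=c_2-(1-\lambda)c_1$ is a strictly increasing affine function of $\omega$. It is negative at $\omega=\lambda(t+\lambda)$, because $\lambda<\lambda_-$. So it vanishes at some $\omega_*>\lambda(t+\lambda)$, where $c_1>1$. The inequality $1+x\le e^x$ then gives

$$
\psi_{\omega_*}(\tau)\le c_1e^{-\omega_*\tau^2/2},
$$

with equality at 0. In particular, $\psi_{\omega_*}''(0)<0$.

By Lemma 3, choose $p,q$ with $\sup\mathcal T(R+\Omega_{p,q})<c_1$ at $\omega=\omega_*$. The limiting functions now satisfy (A2) and (A3) for small $\tau_0$, with $\kappa=0$. These strict inequalities survive a small change of $\omega$. We make this change in the direction that gives $-\psi_\omega'(0)/\nu>0$. For large $\Lambda$, conditions (A1)–(A3) all hold, and Proposition 2 applies. ∎

## 7 Sharp lower bound for small $\bar c$

Theorems 1 and 2 agree to first order in $\bar c$ when $t=2$. To cover all $t$, we use a profile with a long exponential tail.

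**Theorem 3.** *Let $t\ge2$, $a=\frac t{2(t-1)}$ and $0<\ell<a/2$. There is $\bar c_0=\bar c_0(t,\ell)>0$ such that $\lambda=\ell\bar c$ is attained whenever $\bar c<\bar c_0$.*

*Proof.* Write $c=\bar c$. All limits are taken as $c\to0$. Fix a centered Gaussian density $\varphi$, to be chosen below, and set

$$
P(r)=\int_r^\infty\varphi,\qquad X(r)=e^{acr}P(r),\qquad u(r)=c^{-3/4}e^r .
$$

Since $ac>2\lambda$, the function $Z=(\sqrt c\,X,0)$ is a profile. We compute $V,W,N$ from $X$, so that $\psi=c[N,W]$ and $\chi=c[N,V]$. Differentiation gives

$$
W=\frac{y_cX+B_c/c}{1-iu},\qquad y_c=1-a-\frac{a^2c}t,\qquad B_c=e^{acr}\Big(\big(1+\tfrac{2ac}t\big)\varphi+\tfrac1t\varphi'\Big).
$$

**The exponential tail.** Let $X_0=e^{acr}\mathbf 1_{r<0}$. The function $(1+e^{-2\lambda r})X_0$ is at most 2 and has integral $O(1/c)$. Call a function *small* if its product with $1+e^{-2\lambda r}$ has $L^1$ and $L^\infty$ norms $O(c^{-1/4})$. Then $X-X_0$, $X'$ and $X''$ are small.

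The functions $W-(1-a)X_0$, $W'$ and $W''$ are also small. To see this, write

$$
W=y_cX+y_cX\frac{iu}{1-iu}+\frac{B_c}{c(1-iu)} .
$$

In the first term, $y_c=1-a+O(c)$. In the second, the fraction and its derivatives are $O(\min(1,u))$, which gives norms $O(\ln(1/c))$. In the third, $(1-iu)^{-1}$ and its derivatives are $O(c^{3/4}e^{-r})$, and $B_c$ has Gaussian decay.

By (9), $c[\cdot,\cdot]$ tends to zero uniformly when one argument is small and the other is small or equal to $X_0$. Since $V$ is real, $[iuX,V]=0$. We obtain, uniformly,

$$
\chi=aJ_c+o(1),\qquad c[X-W,W]=a(1-a)J_c+o(1), \tag{15}
$$

and the first two derivatives of $c[X-W,W]$ tend to zero uniformly. Here

$$
J_c(\tau)=c[X_0,X_0](\tau)=J\min\big(e^{ac\tau},e^{-(a-2\ell)c\tau}\big),\qquad J=\frac1{2(a-\ell)} .
$$

In particular, $J_c\le J_c(0)=J$.

**The coupling term.** The remaining part of $\psi$ is $c[iuX,W]=[e^rX,c^{1/4}\operatorname{Im}W]$. We have

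$$
c^{1/4}\operatorname{Im}W=c^{1/4}y_cX\frac u{1+u^2}+e^{-r}B_c\frac{u^2}{1+u^2}\ \longrightarrow\ e^{-r}\mathcal T\varphi ,
$$

uniformly with two derivatives, while $e^{\nu r}X\to e^rP$ in $L^1$. Hence $c[iuX,W]$ converges, uniformly with two derivatives, to

$$
\psi_*(\tau)=e^{-\tau}\,\mathcal T\Gamma(\tau),\qquad \Gamma(\tau)=\int P(r)\varphi(r+\tau)\,dr .
$$

The function $\Gamma$ is the distribution function of a centered Gaussian with twice the variance of $\varphi$. Since $1-1/t=1/(2a)$,

$$
\psi_*'=e^{-\tau}\,\Gamma'\cdot\Big(\frac1{2a}-\frac{\Gamma}{\Gamma'}+\frac{\Gamma''}{t\,\Gamma'}\Big).
$$

The last factor has a negative derivative, because $\Gamma$ is log-concave and $\Gamma''/\Gamma'$ is a decreasing linear function.

Choose the variance so that $\Gamma'(0)=a$. Then $\psi_*$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$, with $\psi_*''(0)<0$ and $\psi_*(0)=\frac12+\frac at=a$.

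**The three conditions.** For small $\tau_0$, we have $\psi_*''+\psi_*'<0$ on $[-\tau_0,\tau_0]$ and $\sup_{|\tau|\ge\tau_0}\psi_*<\psi_*(0)$. Since $\ell<a/2$, we also have

$$
\psi_*(0)+a(1-a)J-aJ=a(1-aJ)>0 .
$$

Now increase the variance slightly. Then $\kappa_*=-\psi_*'(0)=\frac12-\frac{\Gamma'(0)}{2a}$ becomes positive, while $\psi_*''+\psi_*'$ stays negative on $[-\tau_0,\tau_0]$ and

$$
\sup_{|\tau|\ge\tau_0}\psi_*<\psi_*(0)-\kappa_*,\qquad aJ<\psi_*(0)-\kappa_*+a(1-a)J .
$$

As $c\to0$, we have $\nu\to1$, $\kappa\to\kappa_*$ and $\delta\to\psi_*(0)-\kappa_*+a(1-a)J$. By (15), $J_c\le J$ and $a\le1$, conditions (A1)–(A3) hold for small $c$. Proposition 2 concludes the proof. ∎

**Corollary 1.** *The relations (2) hold for all $b\ge t\ge2$. Moreover:*

- *if $\bar c<2(t+\frac12)^2(t-\frac12)/t^3$, then $G_{\beta_k}(z_k)\to0$ on every problem;*
- *if $\bar c>(t+1)(2t+1)/(2t)$, then $G_{\beta_k}(z_k)\to\infty$ on some problem in a Hilbert space.*

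*Proof.* Theorems 1 and 2 give $2\lambda_-\le\mu\le2\lambda_+$. By (1), $2\lambda_+<\frac t{2(t-1)}\bar c\le\bar c$. Theorem 3 gives the matching lower limit for $\mu/\bar c$. The last two conditions are equivalent to $\lambda_+<1/2$ and $\lambda_->1/2$, respectively. ∎

For $t=2$, the two thresholds are $75/32$ and $15/4$. The table gives rounded values of the bounds on $\mu$ for $t=2$.

| $\bar c$ (upper bound of [Fer25]) | lower bound $2\lambda_-$ | upper bound $2\lambda_+$ |
|---|---|---|
| 0.1 | 0.089 | 0.091 |
| 0.5 | 0.331 | 0.357 |
| 0.9 | 0.488 | 0.547 |

## 8 Conclusion

With the parameter sequences of [Fer25], accelerated proximal gradient descent on the self-centered smoothed gap has no dimension-free $O(1/K)$ rate, and its iterates can be unbounded in a Hilbert space. As $\bar c\to0$, the loss in the exponent is $\frac t{2(t-1)}\bar c+o(\bar c)$.

We have not determined the exact value of $\mu$ at a fixed $\bar c$. Our lower bounds also leave open the asymptotic rate in a fixed dimension and the worst case of the restarted method.
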